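# Exact Multi-step Greedy Updates Can Make the Terminal Cost of Convex Model Predictive Control Doubly Exponentially Complex

Claude

*Autonomous unpublished manuscript*

**Abstract:** Reinforcement learning can supply the terminal cost for model predictive control (MPC) with a short horizon $N$. Under a monotone initialization, the multi-step greedy update of Yang and Lucia (2021) lies between $N$ and $N+1$ steps of value iteration. For linear systems with convex costs and constraints, its iterates are therefore enclosed by the values of two convex programs. This paper shows that the iterates themselves can be intractable. For every horizon and discount factor, we construct a fixed convex problem with zero stage cost in which value iteration has a bounded number of affine pieces, whereas $3j+1$ exact updates produce at least $2^{2^j}$ pieces. ReLU and tanh networks of any depth need exponentially many units to approximate these iterates with error below $1/16$ of their range. On a second fixed problem, evaluating the exact iterates is EXP-hard. Finally, we allow errors in every optimization and every fit. For quadratic tracking problems of growing dimension, with discount factor approaching one, evaluation remains PSPACE-hard at inverse-polynomial relative error levels.

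*Keywords:* Reinforcement learning, Model predictive control, Terminal cost, Neural networks, Computational complexity

## 1. INTRODUCTION

Model predictive control (MPC) computes each input from a finite-horizon optimization problem. A good terminal cost allows the horizon to be short, and reinforcement learning offers ways to obtain such a cost from the computations of the controller.

Two kinds of learning targets are common. Value iteration uses the optimal cost of a planning problem. Methods with partial policy evaluation first select a greedy policy and then follow it for some steps (Puterman and Shin, 1978; Efroni et al., 2019). The update of Yang and Lucia (2021) is of the second kind. It applies the MPC input and adds the incurred cost to the discounted optimal cost of the next MPC problem. Its authors prove convergence by placing it between $N$ and $N+1$ steps of value iteration, and they represent the terminal cost by a neural network.

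It is natural to ask whether this convergence theorem can be strengthened to bound the size of the network or the cost of the computation. Linear systems with convex costs and constraints are the most promising case, since there the iterates are enclosed by convex functions that are easy to evaluate.

Known representation lower bounds do not answer this question, because they concern optimal value functions and policies. Dong et al. (2019) use nonlinear dynamics to obtain an optimal policy with exponentially many pieces, and deduce bounds for networks of constant depth. Zhu et al. (2023) and Feng and Zhong (2023) separate models from optimal values in terms of circuit complexity. Lower bounds for policy iteration on finite models rely on very long runs (Fearnley and Savani, 2015; Zhong and Ye, 2026). Löfberg (2026) proves that stability of linear MPC is undecidable, although each input solves a convex program.

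In this paper, we show that the update itself can create the difficulty, within few iterations and for every $N\ge1$.

- On a fixed convex problem with zero stage cost, the exact iterates have doubly exponentially many pieces and require exponentially large networks at any depth. All iterates of value iteration have bounded size (Theorem 1).
- On another such problem, evaluating the exact iterates or their MPC inputs takes time exponential in the number of updates. No complexity assumption is needed (Theorem 2).
- On quadratic tracking problems of growing dimension, with discount factor approaching one and a constant initial terminal cost, every run with errors at most one is PSPACE-hard to evaluate (Theorem 3).

To our knowledge, these bounds are new even for $N=1$, where the update is modified policy iteration with two evaluation steps.

The main step is a linear plant on which each update adds one level to a hierarchy of optimization problems. The hardness of such hierarchies goes back to Jeroslow (1985); see Sugishita and Carvalho (2026) for recent results. We also borrow the doubling of path lengths from Savitch (1970) and Fischer and Rabin (1974), which Brown and Davenport (2007) combined with the tent map. Counting oscillations to bound network size follows Telgarsky (2016). Our contribution is to make a learning rule for a single convex objective carry out these constructions.

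These are worst-case results about the iterates. They are compatible with convergence, and they do not say that the optimal value function is hard to learn by other means.

## 2. BACKGROUND

This section fixes the problem class and the notation.

### 2.1 Convex control problems

A *convex problem* consists of a polytope $\mathcal X$ of states, a polytope of feasible state-input pairs $(x,u)$, linear dynamics $f$, a discount factor $0<\gamma<1$, a stage cost $l$ and an initial terminal cost $V_0$. Both costs are continuous and convex, and all data are time-invariant.

### 2.2 Concepts and notations

(1) **Value iteration:** For bounded $V$, let
$$
\mathcal T^{(H)}V(x)=\inf\Big\{\sum_{t=0}^{H-1}\gamma^t l(x_t,u_t)+\gamma^H V(x_H)\Big\},\tag{1}
$$
where the infimum is over feasible trajectories with $x_0=x$.

(2) **Piecewise affine functions:** PWA means continuous with finitely many affine pieces. Every PWA function on a box is a difference of convex PWA functions. We write $a_+=\max\{a,0\}$ and use $\|\cdot\|$ for the maximum norm. The *range* of $V$ is $\max V-\min V$, and $g^n$ is the $n$-fold composition of $g$.

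(3) **Networks:** A network is any acyclic arrangement of hidden units. Each unit applies the activation to an affine function of the inputs and of earlier units. The output is an affine function of the inputs and units.

(4) **Reporting cost:** For $K\ge2$, let
$$
\Lambda(r,F)=r+K(F-r)_+.\tag{2}
$$
It is nondecreasing in $F$, and it is convex PWA when $r$ is affine and $F$ is convex PWA. For $K=2$ it equals $F+|r-F|$.

## 3. MPC PROBLEM FORMULATION

Fix a horizon $N\ge1$. With terminal cost $V$, the controller selects
$$
\pi_V(x)\in\operatorname*{argmin}_u U_V(x,u),\qquad U_V(x,u)=l(x,u)+\gamma\mathcal T^{(N-1)}V(f(x,u)).
$$
The multi-step greedy update is
$$
\mathcal T^vV(x)=l(x,\pi_V(x))+\gamma\mathcal T^{(N)}V\big(f(x,\pi_V(x))\big).\tag{3}
$$
We use the hypotheses of Yang and Lucia (2021) in the following form.

**Assumption 1.** *The model is exact. Every state has a feasible input, every feasible input leads to $\mathcal X$, and the terminal set is $\mathcal X$.*

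**Assumption 2.** *The initial terminal cost satisfies $V_0\ge\mathcal T^{(1)}V_0$.*

Under these assumptions, their inequality (19) and monotonicity of (1) show that the *exact iterates* $V_{k+1}=\mathcal T^vV_k$ satisfy
$$
\mathcal T^{((N+1)k)}V_0\le V_k\le\mathcal T^{(Nk)}V_0.\tag{4}
$$
In a convex problem, each bound in (4) is the value of a convex program with $O(Nk)$ stages.

To cover numerical solvers and fitted networks, we call a sequence of bounded functions $V_k$ and feasible policies $\pi_k$ an *$\epsilon$-run* if, for all $x$ and $k$,
$$
\begin{aligned}
&U_{V_k}(x,\pi_k(x))\le\mathcal T^{(N)}V_k(x)+\epsilon,\\
&\big|V_{k+1}(x)-l(x,\pi_k(x))-\gamma\mathcal T^{(N)}V_k(f(x,\pi_k(x)))\big|\le\epsilon.
\end{aligned}\tag{5}
$$
The $0$-runs are the exact iterations, with arbitrary tie-breaking.

## 4. PROPOSED CONSTRUCTION

### 4.1 Description of the hierarchy and the plant

We first describe a hierarchy of decision makers. Level $k$ receives a question $z$. It chooses an answer $r$ and a question $z'$ for level $k-1$, which returns an answer $r'$. Level $k$ then pays $\phi_k(z,r,z',r')$.

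Formally, fix a period $q\ge2$. For each $i$ modulo $q$, take a question set $Z_i=[0,1]^{d_i}$, an answer box $R_i$ with lower corner zero, and a nonnegative convex PWA function $\phi_i$ on $Z_i\times R_i\times Z_{i-1}\times R_{i-1}$. Level zero instead pays a nonnegative convex PWA function $\psi(z,r,z')$. Let $C>0$ be a common Lipschitz constant of these functions in their first argument, for the norm $\|\cdot\|_1$.

For a tolerance $\eta\ge0$, put $\psi_0^-=\psi_0^+=\psi$ and define
$$
\begin{aligned}
m_k^\pm(z)&=\inf_{r,z'}\psi_k^\pm(z,r,z'),\\
S_k(z)&=\Big\{r:\ \inf_{z'}\psi_k^-(z,r,z')\le m_k^+(z)+\eta\Big\},\\
\psi_{k+1}^-(z,r,z')&=\inf_{r'\in S_k(z')}\phi_{k+1}(z,r,z',r'),\\
\psi_{k+1}^+(z,r,z')&=\sup_{r'\in S_k(z')}\phi_{k+1}(z,r,z',r').
\end{aligned}\tag{6}
$$
We call $S_k(z)$ the set of admissible answers of level $k$.

The plant is a shift register. Its input is $u=(z^i,r^i,e^i)_{i\bmod q}$, with $z^i\in Z_i$, $r^i\in R_i$ and $e^i\in[0,E]$. Its state stores the last $N+2$ inputs:
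$$
x=(u_{-1},\dots,u_{-N-2}),\qquad f(x,u_0)=(u_0,u_{-1},\dots,u_{-N-1}).
$$
Subscripts denote time relative to the present, and $\mathcal X$ is the full product of the input boxes. The only further constraints are $e_0^i\ge c_i(x)$, where
$$
c_i(x)=\beta e^{i+1}_{-N-1}+M\|z^{i+1}_{-N-1}\|_1+\phi_{i+1}\big(z^{i+1}_{-N-2},r^{i+1}_{-N-1},z^i_{-2},r^i_{-1}\big).\tag{7}
$$
The parameters satisfy $0<\beta<1$, $M>0$ and
$$
(1-\beta)E\ge M\max_i d_i+\max\{\max\psi,\ \max_i\max\phi_i\}.\tag{8}
$$
The constraints are polyhedral, because $c_i$ is convex PWA. Since $0\le c_i\le E$, the choice $e^i=E$ is always feasible. Hence Assumption 1 holds, and all $z$ and $r$ components can be chosen freely at all times.

For a bounded function $\chi$ on $Z_k\times R_k\times Z_{k-1}$, write
$$
\Psi_k[\chi](x)=\beta e^k_{-N}+M\|z^k_{-N}\|_1+\chi\big(z^k_{-N-1},r^k_{-N},z^{k-1}_{-1}\big).\tag{9}
$$
We complete the convex problem with $l=0$ and $V_0=\kappa_0+\Psi_0[\psi]$. As $0\le\Psi_0[\psi]\le E$, Assumption 2 holds for $\kappa_0=E/(1-\gamma)$. The lemmas below hold for any $\kappa_0$. Throughout, we write
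$$
\sigma_k=(\beta\gamma^{N+1})^k.
$$

### 4.2 Effect of the update

Along a trajectory that starts at $x$,
$$
\Psi_k[\chi](x_N)=\beta e_0^k+M\|z_0^k\|_1+\chi\big(z^k_{-1},r_0^k,z^{k-1}_{N-1}\big).\tag{10}
$$
The decision variables in (10) are distinct, also for $N=1$, because $q\ge2$. Minimizing over them gives
$$
\mathcal T^{(N)}\Psi_k[\chi](x)=\gamma^N\Big(\beta c_k(x)+\inf_{r,z'}\chi(z^k_{-1},r,z')\Big).\tag{11}
$$
Moreover, (7) and (9) give
$$
c_k(f(x,u_0))=\Psi_{k+1}\big[\phi_{k+1}(\cdot,\cdot,\cdot,r_0^k)\big](x).\tag{12}
$$

The two learning methods differ in how $r_0^k$ is chosen in (12). Value iteration chooses the value that suits level $k+1$. The multi-step greedy update takes it from an MPC problem whose objective is that of level $k$.

**Lemma 1.** *Every $\mathcal T^{(H)}V_0$ is convex PWA, with a number of pieces bounded independently of $H$.*

*Proof.* Apply (11) at $f(x,u_0)$, use (12), and minimize over the independent variables $r_0^k$ and $z_0^k$. This yields
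$$
\mathcal T^{(N+1)}\Psi_k[\chi]=\gamma^{N+1}\Big(\beta\Psi_{k+1}\big[\min_{r'}\phi_{k+1}\big]+\inf\chi\Big).
$$
Up to a positive factor and an additive constant, each $\mathcal T^{((N+1)k)}V_0$ is therefore one of $q+1$ convex PWA functions. Since $l=0$, the operators (1) respect this equivalence. They also preserve convex PWA functions. Applying at most $N$ further steps gives at most $(q+1)(N+1)$ equivalence classes in total. □

**Lemma 2.** *Consider an $\epsilon$-run and an integer $\bar k$. Suppose that for all $k<\bar k$ and all $z$, the set $S_k(z)$ is nonempty and*

*(a) $m_k^-(0)=m_k^+(0)$,*

*(b) $(4k+1)\epsilon\le\gamma^N\sigma_k\eta$,*

*(c) $C\big(m_k^+(z)-m_k^-(z)+\eta\big)\le M\epsilon$.*

*Then there are constants $\kappa_k$ such that, for $k\le\bar k$,*
$$
\sigma_k\Psi_k[\psi_k^-]-2k\epsilon\ \le\ V_k-\kappa_k\ \le\ \sigma_k\Psi_k[\psi_k^+]+2k\epsilon.\tag{13}
$$
*For $k<\bar k$, the component $r^k$ of $\pi_k(x)$ belongs to $S_k(z^k_{-1})$.*

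*Proof.* The bound (13) holds for $k=0$. Suppose it holds for some $k<\bar k$. By (11),
$$
\begin{aligned}
\sigma_k\big(\beta c_k(x)+m_k^-(z^k_{-1})\big)-2k\epsilon
&\le\gamma^{-N}\mathcal T^{(N)}V_k(x)-\kappa_k\\
&\le\sigma_k\big(\beta c_k(x)+m_k^+(z^k_{-1})\big)+2k\epsilon.
\end{aligned}\tag{14}
$$
Let $u_0=\pi_k(x)$. By (10), (13) and $e_0^k\ge c_k(x)$,
$$
\gamma^{-N}U_{V_k}(x,u_0)-\kappa_k\ge\sigma_k\Big(\beta c_k(x)+M\|z_0^k\|_1+\inf_{z'}\psi_k^-(z^k_{-1},r_0^k,z')\Big)-2k\epsilon.
$$
Combining this with (14), the first line of (5) and condition (b), we obtain
$$
M\|z_0^k\|_1+\inf_{z'}\psi_k^-(z^k_{-1},r_0^k,z')\le m_k^+(z^k_{-1})+\eta.\tag{15}
$$

Inequality (15) has two consequences. First, $r_0^k\in S_k(z^k_{-1})$. By (12), the successor $x'=f(x,u_0)$ then satisfies
$$
\Psi_{k+1}[\psi_{k+1}^-](x)\le c_k(x')\le\Psi_{k+1}[\psi_{k+1}^+](x).
$$
Second, the infimum in (15) is at least $m_k^-(z^k_{-1})$, so (c) gives $C\|z_0^k\|_1\le\epsilon$. The functions $m_k^\pm$ are $C$-Lipschitz, because the infima and suprema that define them range over sets independent of their argument. By (a), both values $m_k^\pm(z_0^k)$ are thus within $\epsilon$ of $m_k^+(0)$.

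Finally, apply (14) at $x'$, where $z_0^k$ takes the place of $z^k_{-1}$, and use the second line of (5). With $\kappa_{k+1}=\gamma^{N+1}(\kappa_k+\sigma_km_k^+(0))$, this gives the bounds (13) at index $k+1$ with error at most
$$
\gamma^{N+1}(2k\epsilon+\sigma_k\epsilon)+\epsilon\le2(k+1)\epsilon.\qquad\square
$$

## 5. LOWER BOUNDS

### 5.1 Exact updates

Let $g:[0,1]^p\to[0,1]^p$ be PWA. We build a hierarchy of period three in which each period composes the current answer function with itself. Take $K=2$ and $\eta=0$, with the following variables.

| Index | Question | Answer |
|---|---|---|
| 0 | $s\in[0,1]^p$ | $w\in[0,1]^p$ |
| 1 | $(y,\lambda)\in[0,1]^{2p}\times[0,1]$ | $d\in[0,3/2]$ |
| 2 | $a=(a_1,a_2,a_3)\in[0,1]^{3p}$ | $\nu\in[0,1]$ |

Writing $\delta_i=\|y-(a_i,a_{i+1})\|$ for $i=1,2$, define
$$
\begin{aligned}
\phi_1&=\Lambda\big(d,\ \|y-(s,w)\|+|\lambda-\tfrac12|\big),\\
\phi_2&=\Lambda\big(\nu,\ \tfrac32-d+(\delta_1-\lambda)_++(\delta_2-1+\lambda)_+\big),\\
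\phi_0&=\|a_1-s\|+\|a_3-w\|+1-\nu.
\end{aligned}\tag{16}
$$
For level zero we use a device from inverse parametric optimization (Hempel et al., 2015). Write $\tau g=g^+-g^-$ with $\tau>0$ and convex PWA components, scaled and shifted so that $g^-$ takes values in $[0,1]^p$. Set
$$
\psi(s,w,a)=\sum_{i=1}^p\Big[\Lambda\big(a_{2,i},g_i^-(s)\big)+\Lambda\big(a_{2,i}+\tau w_i,g_i^+(s)\big)\Big].\tag{17}
$$
All these costs are nonnegative and convex PWA.

**Lemma 3.** *Every $S_k(z)$ consists of one point $h_k(z)$, the function $h_k$ is continuous, and $h_{3j}=g^{2^j}$.*

*Proof.* Since $\Lambda(r,F)=F+|r-F|$, the cost (17) is minimal exactly when $a_2=g^-(s)$ and $w=g(s)$. Thus $h_0=g$.

If level $k-1$ has a unique continuous answer, then $\psi_k^-=\psi_k^+$ is continuous, and $S_k(z)$ consists of the answers that occur in its minimizers. If the cost has the form $F+|r-F|$, with $F$ independent of $r$ and $\min F\in R_k$, the only such answer is $r=\min F$.

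Suppose that $h_{3j}=G$. Let $D(y)=\min_s\|y-(s,G(s))\|$ be the distance to the graph of $G$. It is $1$-Lipschitz and takes values in $[0,1]$. The first line of (16) gives
$$
h_{3j+1}(y,\lambda)=D(y)+|\lambda-\tfrac12|.
$$

At the next level, the second argument of $\Lambda$ becomes
$$
1-D(y)+\big[\min\{\lambda,1-\lambda\}+(\delta_1-\lambda)_++(\delta_2-1+\lambda)_+\big].
$$
The bracket is at least $\delta_1$ for $\lambda\le1/2$ and at least $\delta_2$ for $\lambda\ge1/2$. Because $\delta_i\le1$, equality holds at $\lambda=0$ and $\lambda=1$, respectively. The Lipschitz property gives $\min_y(\delta_i-D(y))=-D(a_i,a_{i+1})$. Hence
$$
h_{3j+2}(a)=1-\max\{D(a_1,a_2),D(a_2,a_3)\}.
$$

The cost of level $3j+3$ is now
$$
\|a_1-s\|+\|a_3-w\|+\max\{D(a_1,a_2),D(a_2,a_3)\}.
$$
It is nonnegative, and it vanishes exactly when $a_1=s$, $a_2=G(s)$ and $w=a_3=G(G(s))$. Thus $h_{3j+3}=G\circ G$. □

Build the plant of Section 4.1 with $M=1$ and $\beta=1/2$. The conditions of Lemma 2 hold with $\epsilon=\eta=0$. By induction, the exact iterates are continuous, the MPC minima are attained, and
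$$
V_k=\kappa_k+\sigma_k\Psi_k[\psi_k^+]
$$
for every tie-breaking rule. In particular, the range of $V_k$ is at most $E\sigma_k$.

Let $x(s)$ be the state with $z^0_{-1}=s$, $z^1_{-N-1}=((s,0),\tfrac12)$ and all other coordinates zero. It depends affinely on $s$. Lemmas 2 and 3 give
$$
\begin{aligned}
&\text{the component } r^0 \text{ of } \pi_{3j}(x(s)) \text{ equals } g^{2^j}(s),\\
&V_{3j+1}(x(s))=\kappa_{3j+1}+2\sigma_{3j+1}\|g^{2^j}(s)\|.
\end{aligned}\tag{18}
$$

**Theorem 1.** *For every $N\ge1$ and $0<\gamma<1$, there is a convex problem with $13$ inputs, $13(N+2)$ state variables, zero stage cost and a PWA initial terminal cost that satisfies Assumptions 1 and 2. Its exact iterates exist and do not depend on tie-breaking, and the following hold for all $j\ge0$.*

*(i) The functions $\mathcal T^{(H)}V_0$, including both bounds in (4), are convex and have a number of pieces bounded independently of $H$.*

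*(ii) On a fixed line segment, $V_{3j+1}$ has $2^{2^j}$ affine pieces.*

*(iii) Suppose a network approximates $V_{3j+1}$ uniformly with error less than $1/16$ of its range. Whatever its depth and weights, it has at least $2^j$ hidden units if the activation is ReLU, and at least $2^{(j-1)/2}$ if the activation is tanh.*

*Proof.* Take $p=1$, $g(s)=|2s-1|$, $g^-=0$ and $\tau=1$. The input dimension is $3+5+5=13$. All costs in (16) and (17) are at most $5$, and $d_i\le3$, so (8) holds with $E=16$. Part (i) is Lemma 1.

The function $g^n$ alternates between $1$ and $0$ at the points $i2^{-n}$, $0\le i\le2^n$, and is affine in between. Part (ii) follows from (18) with $n=2^j$.

For (iii), let $k=3j+1$ and let $\hat V$ be the network, with $W$ hidden units. Its error is less than $\sigma_k$. Therefore $\hat V(x(s))-\kappa_k-\sigma_k$ alternates strictly in sign at $2^{2^j}+1$ points.

For ReLU, process the units in topological order. Each unit splits each existing interval of affinity into at most two intervals. The restriction to the segment thus has at most $2^W$ pieces, which gives $W\ge2^j$.

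For tanh, let $y_1(s),\dots,y_W(s)$ be the outputs of the units. Each $y_i'$ equals $1-y_i^2$ times an affine function of $y_1',\dots,y_{i-1}'$. By induction it is a polynomial of degree at most $2i$ in $y_1,\dots,y_i$. Khovanskii's bound states that, for such a chain with degrees at most $\alpha$, an affine function of $(s,y_1,\dots,y_W)$ has at most $2^{W(W-1)/2}(\alpha+1)^W$ nondegenerate zeros (Gabrielov and Vorobjov, 2004). By Sard's theorem, subtracting a suitable small constant makes all zeros nondegenerate and preserves the alternating signs. Hence
$$
2^{2^j}\le2^{W(W-1)/2}(2W+1)^W\le2^{2W^2}.\qquad\square
$$

The range of $V_k$ tends to zero, in agreement with convergence. Relative error is the relevant measure here because, with zero stage cost, rescaling the terminal cost does not change the MPC inputs.

The growth in Theorem 1 has the largest possible order. This follows from the usual count in linear quantifier elimination (Weispfenning, 1988).

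**Proposition 1.** *Fix $N$ and a convex problem with PWA costs whose exact iterates exist and do not depend on tie-breaking. Then $\mathcal X$ is covered by $2^{2^{O(k)}}$ convex sets on each of which $V_k$ is affine.*

*Proof.* Say that a set has size at most $s$ if membership is determined by the signs of $s$ affine functions. Projecting out one variable gives size at most $s^2$. Indeed, it suffices to know the signs of the functions that do not contain that variable and the order of the roots of the others.

By (1) and (3), the graph of $V_{k+1}$ is defined from the graph of $V_k$ by one fixed formula with affine terms, Boolean operations and real quantifiers. The sizes of the graphs therefore satisfy $s_{k+1}\le(cs_k)^c$ for a constant $c$, so $s_k\le2^{2^{O(k)}}$. In fixed dimension, $s_k$ hyperplanes have polynomially many cells. The graph is a union of such cells, and a convex subset of a graph is the graph of an affine function. □

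Another choice of $g$ gives a lower bound that does not depend on how the terminal cost is represented.

**Theorem 2.** *For every $N\ge1$ and rational $0<\gamma<1$, there is one convex problem with rational data and zero stage cost that satisfies Assumptions 1 and 2 and Theorem 1(i), and for which both of the following tasks are EXP-hard. The input is $k$ in unary and a rational state $x$, and the iteration is exact.*

*(i) Compute an optimal MPC input $\pi_k(x)$ within $1/4$ in each component.*

*(ii) Compute $V_k(x)$ within $\tfrac14(\gamma^{N+1}/2)^k$.*

*For some $\delta>0$, no deterministic Turing machine performs either task in time $2^{\delta k}$ times a polynomial in the bit length of $x$.*

*Proof.* Fix an EXP-complete language that a one-tape machine decides in $2^{cn}$ steps on words of length $n\ge1$, for an integer $c$, and that cannot be decided in time $O(2^n)$. The disjoint union of a padded EXP-complete language and a language from the time hierarchy theorem has these properties.

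We simulate the machine by a PWA map in the standard way (Koiran et al., 1994). Let the tape alphabet be $\{0,\dots,A-1\}$, with blank $0$. Encode a half-tape $\omega_1\omega_2\dots$ by $\sum_i2\omega_i(2A)^{-i}$. Codes with first symbol $\omega$ lie in $[2\omega/(2A),(2\omega+1)/(2A)]$, and these intervals are disjoint. Encode the control states by distinct rationals in $(0,1)$. A configuration is then a point of $[0,1]^3$.

Once the control state and the first symbols of both half-tapes are fixed, one machine step is affine. Send accepting configurations to $(1,1,1)$ and rejecting configurations to $(0,0,0)$, and let these two points be fixed. This defines a map $\tilde g$ that is affine on each of finitely many disjoint compact boxes. It thus has an integer Lipschitz constant $C'$ on their union $\Omega$.

Define $g_i(s)$ by clipping
$$
\min_{\xi\in\Omega}\{\tilde g_i(\xi)+C'\|s-\xi\|\}
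$$
to $[0,1]$. The map $g$ agrees with $\tilde g$ on all configurations and on the two fixed points. It is built from rational affine functions by finitely many minima and maxima, so $g^\pm$ and $\tau$ in (17) can be chosen rational.

The initial configuration $s$ of a word of length $n$ has $O(n)$ bits. For $j=cn+1$, the point $g^{2^j}(s)$ is $(1,1,1)$ if the word is accepted and $(0,0,0)$ otherwise. By (18), task (i) at $k=3j$ distinguishes the two cases. So does task (ii), since $V_{3j+1}(x(s))-V_{3j+1}(x(0))$ equals $2\sigma_{3j+1}$ or $0$, respectively. As $k\le3cn+4$, the time bound holds for any $0<\delta<1/(3c)$. □

**Remark 1.** Suppose the MPC policy is followed for a fixed number $\mu\ge1$ of steps before the optimal MPC cost is used as the target. Store $\mu-1$ more inputs and increase every lag in (7) by $\mu-1$. Then (12) holds with $x_\mu$ in place of $f(x,u_0)$, and (15) at $x_{\mu-1}$ gives $z^k_{\mu-1}=0$ for exact updates. Theorems 1 and 2 follow as before, with $\gamma^{N+\mu}$ in place of $\gamma^{N+1}$ and the larger state dimension. For $N=1$, this covers modified policy iteration with any fixed number of evaluation steps greater than one.

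### 5.2 Inexact updates and quadratic costs

The preceding examples use exact arithmetic, a zero stage cost and a specially chosen initial terminal cost. The next result removes all three features. In exchange, the dimension grows, the discount factor approaches one, and intractability rests on standard complexity assumptions.

For even $n$, consider formulas
$$
\exists v_1\forall v_2\cdots\exists v_{n-1}\forall v_n\ \varphi(v),\tag{19}
$$
where $\varphi$ is a conjunction of clauses with at most three literals. Deciding their truth is PSPACE-complete (Stockmeyer and Meyer, 1973).

**Theorem 3.** *Fix $N\ge1$. For each even $n\ge2$, one can construct in time polynomial in $n$ a convex problem satisfying Assumption 1, with*
$$
\gamma=1-1/n,\qquad l(x,u)=\|(x,u)-\zeta\|_2^2,
$$
*where the reference $\zeta$ need not be feasible. All data are rationals with polynomially bounded numerators and denominators. Each formula (19) determines, in polynomial time, a state $x_\varphi$ with the following property.*

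*In every $1$-run from a constant $V_0$, the truth of (19) is decided by comparing either of the following quantities with a threshold computable in time polynomial in $n$:*

*(i) a fixed component of $\pi_{n+1}(x_\varphi)$, known within $1/4$;*

*(ii) the difference $V_{n+2}(x_\varphi)-V_{n+2}(0)$, known within $2$.*

The constant $V_0$ may be zero, or large enough for Assumption 2 to hold.

*Proof.* First, we define the hierarchy. Let $P$ be the number of nonempty sets of at most three literals, put $L=P+n$, and encode $\varphi$ by its clause indicator $\alpha\in\{0,1\}^P$. Assign the values $v_i$ and $1-v_i$ to the literals, and define on $[0,1]^L$
$$
B_1(\alpha,v)=\max_J\Big(\alpha_J-\sum_{\ell\in J}\ell(v)\Big)_+.
$$
For $2\le k\le n+1$ and $\xi\in[0,1]^{L+1-k}$, put
$$
B_k(\xi)=\min_{b\in\{0,1\}}\big(1-B_{k-1}(\xi,b)\big).
$$
These functions take values in $[0,1]$ and are $1$-Lipschitz for $\|\cdot\|_1$. The function $B_1$ is convex, and at binary points it indicates whether a clause of $\varphi$ is violated. Two recursion steps give a minimum of a maximum. Thus $B_{n+1}(\alpha)$ is $0$ if (19) is true and $1$ otherwise.

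Take $q=n+3$ and $K=2n+2$. Levels $1\le k\le n+1$ have questions $(\xi,\theta)\in[0,1]^{L+1-k}\times[0,1]$ and answers in $[0,2]$. With $\xi_*$ denoting the last coordinate of $\xi$, the intended answers are
$$
h_k(\xi,\theta)=\big(B_k(\xi)+|\xi_*-\tfrac12|+2\theta-2\big)_+\le\tfrac32.
$$
Set $\phi_k=\Lambda(r,F_k)$, where $F_1=h_1$ and, for $k\ge2$ and $z'=(\xi',b,\theta')$,
$$
F_k=\big(|\xi_*-\tfrac12|+L\|\xi-\xi'\|+2\theta-\tfrac12-r'\big)_+.
$$
Levels $0$ and $n+2$ have questions and answers in $[0,1]$, with $\psi=\phi_0=0$ and $\phi_{n+2}=r'$. Each cost is nonnegative and is a maximum of polynomially many affine functions. We may take $C=K(L+1)$.

For $k\ge2$, let $\bar b$ be a bit nearest to $b$. The Lipschitz property gives
$$
h_{k-1}(\xi',b,\theta')-L\|\xi-\xi'\|\le B_{k-1}(\xi,\bar b)+\tfrac12,
$$
with equality at $(\xi',b,\theta')=(\xi,\bar b,1)$. The maximum of the left side over $z'$ is therefore $\tfrac32-B_k(\xi)$. Consequently, when $r'=h_{k-1}(z')$, the minimum of $F_k$ over $z'$ is $h_k(\xi,\theta)$.

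Next, we bound the errors. Put $\eta=1/(8(n+1))$. The sets $S_k(z)$ are nonempty because $\eta>0$. We claim that
$$
|r-h_k(z)|\le k\eta\qquad\text{for } r\in S_k(z),\quad1\le k\le n+1.\tag{20}
$$
Write $h=h_k(z)$ and $\Delta=(k-1)\eta$. By induction, $F_k\ge h-\Delta$ for every $z'$ and every admissible $r'$. At the minimizing $z'$ found above, $F_k\le h+\Delta$ for every admissible $r'$. Both statements are immediate for $k=1$.

The choice $r=h+\Delta\le2$ shows that $m_k^+(z)\le h+\Delta$. Every admissible $r$ therefore satisfies
$$
r+K(h-\Delta-r)_+\le h+\Delta+\eta.
$$
This gives $r\le h+k\eta$. It also gives
$$
(K-1)(h-\Delta-r)\le2\Delta+\eta\le(K-1)\eta,
$$
so that $r\ge h-k\eta$. This proves (20).

Now we apply Lemma 2 with $\bar k=n+2$ and
$$
\beta=\gamma,\qquad\epsilon=\frac{16^{-N-2}\eta}{4n+8},\qquad M=\frac{3C}{\epsilon},
$$
and with a polynomially bounded integer $E$ that satisfies (8). Its conditions are checked as follows.

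- For $z=0$, the choices $r=0$ and $z'=0$ cost zero regardless of $r'$. This gives (a).
- We have $\gamma^N\sigma_k\ge\sigma_{n+2}\ge16^{-N-2}$ for $k\le n+1$, since $(1-1/n)^{n+2}\ge1/16$. This gives (b).
- We have $0\le m_k^-\le m_k^+\le2$. This gives (c).

Let $x_\varphi$ have $z^{n+1}_{-1}=(\alpha,1)$ and all other coordinates zero. The number $h=h_{n+1}(\alpha,1)$ is $1/2$ for a true formula and $3/2$ for a false one. Also $h_{n+1}(0)=0$. In every $\epsilon$-run of the zero-cost problem, the component $r^{n+1}$ of $\pi_{n+1}(x_\varphi)$ is within $1/8$ of $h$, by (20). By (13) and (20),
$$
\left|\frac{V_{n+2}(x_\varphi)-V_{n+2}(0)}{\sigma_{n+2}}-h\right|\le\frac14+\frac{4(n+2)\epsilon}{\sigma_{n+2}}\le\frac14+\eta\le\frac13.\tag{21}
$$

Finally, we pass to the tracking cost. Since $\psi=0$, the function $\Phi=\Psi_0[\psi]$ is linear on $\mathcal X$. Let $\Gamma$ be a polynomially bounded integer with $\|(x,u)\|_2^2\le\Gamma$ on all feasible pairs. Put $\delta=\epsilon/(1+(N+1)\Gamma)$, and define $\zeta$ by the identity of linear functions
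$$
-2\delta\langle\zeta,(x,u)\rangle=\gamma\Phi(f(x,u))-\Phi(x).
$$
All data have the stated size.

Let $(\tilde V_k,\pi_k)$ be a $1$-run for the tracking cost, with $\tilde V_0$ constant. Define $V_k=\delta\tilde V_k+\Phi-t_k$, where
$$
t_0=\delta\tilde V_0,\qquad t_{k+1}=\gamma^{N+1}t_k+\delta\|\zeta\|_2^2\sum_{i=0}^N\gamma^i.
$$
Along any trajectory the linear terms telescope, so that
$$
\begin{aligned}
\delta\Big[\sum_{i<H}\gamma^il(x_i,u_i)+\gamma^H\tilde V_k(x_H)\Big]
={}&\gamma^HV_k(x_H)-\Phi(x_0)+\gamma^Ht_k\\
&+\delta\|\zeta\|_2^2\sum_{i<H}\gamma^i+\delta\sum_{i<H}\gamma^i\|(x_i,u_i)\|_2^2.
\end{aligned}
$$
The last term lies in $[0,H\delta\Gamma]$. Using $H=N$ in the first line of (5) and $H=N+1$ in the second shows that $(V_k,\pi_k)$ is an $\epsilon$-run of the zero-cost problem from $V_0=\Phi$.

Part (i) follows with threshold $1$. Since $\Phi(x_\varphi)=\Phi(0)=0$, inequality (21) gives (ii) with threshold $\sigma_{n+2}/\delta$ and margin at least $\sigma_{n+2}/(6\delta)>2$. □

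**Corollary 1.** *For each problem in Theorem 3, choose any $1$-run from a constant. If $V_{n+2}$ can be evaluated within $1$ in polynomial time, then $\mathrm P=\mathrm{PSPACE}$. If the functions $V_{n+2}$ are ReLU or tanh networks with polynomially many units and rational weights of polynomial bit length, then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

*Proof.* The first claim follows from Theorem 3(ii). For the second, such a network can be evaluated within $1$ in polynomial time. One network serves all formulas with $n$ variables, so it can be supplied as advice. □

Table 1 compares the two learning methods on the constructed problems.

**Table 1.** Comparison after $k$ updates, with $k\equiv1 \pmod 3$ in the first two rows

| Quantity | Value iteration, $\mathcal T^{(Nk)}V_0$ | Multi-step greedy update, $V_k$ |
|---|---|---|
| Affine pieces (Theorem 1, Proposition 1) | $O(1)$ | $2^{2^{\Theta(k)}}$ |
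| ReLU units for relative error below $1/16$ (Theorem 1) | $O(1)$ | $2^{\Omega(k)}$ |
| Evaluation on a fixed problem (Theorem 2) | Linear program | EXP-hard for exact updates |
| Evaluation with a tracking cost (Theorem 3) | Convex quadratic program | PSPACE-hard for every $1$-run |

## 6. CONCLUSION

We showed that the convergence theorem for the multi-step greedy update cannot be extended to a polynomial bound on the size or evaluation time of its exact iterates, even for a fixed linear system with convex data. The cause is that the applied input is optimal for one objective and is then evaluated under another, so each update can add a level to a hierarchy of optimization problems. In growing dimension and with discount factors near one, hardness persists for quadratic costs and inexact updates.

For convex problems, the same MPC computation also provides the target $\mathcal T^{(N)}V(x')$ at the successor state $x'$. That target preserves convexity and has the same guaranteed contraction factor $\gamma^N$. Our examples are deliberately engineered, and it remains open which natural conditions on a plant keep the multi-step greedy iterates tractable.
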